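# The Continuous Phase of Kinetic Energy Plus Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thresholding operator of the kinetic energy plus (KEP) penalty is continuous exactly when its parameters satisfy $\eta\alpha\le 1$. We locate this phase transition for an arbitrary standardized design. A continuous phase exists if and only if the linear dependencies among the columns are generated by disjoint relations $x_i\pm x_j\pm x_l=0$. In particular, when $p>3n/2$, no selection of stationary points is continuous in the response, however small $\alpha$ is. This follows from a necessary and sufficient condition for continuity that covers every continuously differentiable concave penalty and designs of any rank. Such a condition was previously known for full column rank. We also determine how much bias continuity requires. If the columns are dependent and $\ell_1$ minimization recovers all $k$-sparse vectors, then a continuous estimator retains at least the fraction $1-1/k$ of the shrinkage of the lasso. The constant is sharp for every $k$.

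**Keywords:** kinetic energy plus penalties, nonconvex penalization, continuity, unbiasedness, centrally symmetric polytopes

## 1. Introduction

Concave penalties are used in sparse modeling because they shrink large coefficients less than the lasso (Tibshirani, 1996). Fan and Li (2001) asked that a penalized estimator be sparse, nearly unbiased and continuous in the data. Their SCAD penalty meets these three demands under an orthonormal design, and so does the MCP of Zhang (2010).

Zhang, Zhao, Shen and Zhou (2013) obtained a further example, the KEP penalty, as the concave conjugate of a $\chi^2$-distance. It has a level $\eta$ and a shape parameter $\alpha$, which carries it from $\ell_1$ to $\ell_{1/2}$. They interpret $\alpha$ as a temperature, since the thresholding operator undergoes a phase transition from continuous to discontinuous at $\eta\alpha=1$. Their coordinate descent algorithm stays on the continuous side, and they apply it with many more variables $p$ than observations $n$. Our work is motivated by the question of where the transition lies for such designs.

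The closest result is Theorem 9 of Zhang (2010). For a design of full column rank, it characterizes uniqueness and continuity of the global minimizer by a global convexity condition. For $p>n$, Zhang (2008, 2010) obtains continuity among solutions of bounded sparsity, and Breheny and Huang (2011) give local convexity diagnostics. When the columns are dependent, a nonlinear separable concave penalty never gives a convex objective. This has led to nonseparable penalties (Selesnick and Bayram, 2016; Zhang and Yamada, 2023). However, nonconvexity does not decide the question. We will exhibit nonconvex KEP problems whose global minimizer is unique and continuous.

In this paper we give an exact criterion for designs of any rank. It applies to all selections of stationary points, and hence to any algorithm that returns one. The criterion has two parts. One bounds the curvature of the penalty, as in the full rank case. The other bounds the total decrease of its slope, through a number that we call the *bias floor* of the design. We prove a sharp lower bound on the bias floor and classify the designs for which it vanishes. These are the only designs on which KEP, MCP or SCAD can meet all three demands. For KEP we also show that the discontinuity reaches the fitted values, provided that no three columns are dependent.

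Several earlier ideas enter our analysis. Accessible sign patterns come from the geometry of $\ell_1$ minimization (Donoho, 2005; Ewald and Schneider, 2020; Schneider and Tardivel, 2022). Zhang (2008) views the stationary points as a surface that may fold, and we parametrize that surface with the normal map coordinates of Robinson (1992). Our extremal designs are the del Pezzo polytopes of Voskresenskiĭ and Klyachko (1985) and the sums of hexagons that are extremal in Nill (2005) and Casagrande (2006). Like that literature, we use the linear relations attached to minimal nonfaces (Batyrev, 1991). Those results assume a lattice, which is not available here.

Section 2 formulates the problem, and Section 3 studies the bias floor. Section 4 presents the criterion and its consequences for KEP. We compare KEP with MCP in Section 5, treat random designs in Section 6, and compute examples in Section 7. Section 8 concludes. The theorems are proved in the appendices.

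## 2. Problem Formulations

Let $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$ have rank $d$. Throughout, the columns have length $1$ and no two of them are equal up to sign. We consider
$$
J(b;y)=\frac12\|y-Xb\|^2+\sum_{j=1}^pP(|b_j|).
$$
We call $P$ *admissible* if $P(0)=0$ and $P$ is nondecreasing, concave, continuously differentiable and not linear on $[0,\infty)$. We put
$$
\eta=P'(0)>0,\qquad \theta(P)=\lim_{t\to\infty}P'(t)/\eta\in[0,1).
$$
In the univariate problem the lasso shrinks a large observation by $\eta$, and $P$ shrinks it by $\theta(P)\eta$ in the limit. Thus near unbiasedness means $\theta(P)=0$. This holds for the KEP penalty, which is given for $\eta,\alpha>0$ by
$$
P(t)=\frac\eta\alpha\big(\sqrt{1+2\alpha t}-1\big),\qquad P'(t)=\frac{\eta}{\sqrt{1+2\alpha t}}. \tag{1}
$$

A vector $b$ is *stationary* for $y$ if its residual $r=y-Xb$ satisfies
$$
x_j^Tr=\operatorname{sgn}(b_j)P'(|b_j|)\ \text{ if } b_j\ne0,\qquad |x_j^Tr|\le\eta\ \text{ if } b_j=0. \tag{2}
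$$
Local minimizers are stationary. So are the fixed points of coordinate descent and of reweighted $\ell_1$ minimization with weights $P'(|b_j|)$.

A *rule* is a map $\hat b:\mathbb R^n\to\mathbb R^p$ such that $\hat b(0)=0$ and $\hat b(y)$ is stationary for every $y$. We address two questions.

1. For which $X$, $\eta$ and $\alpha$ does KEP have a continuous rule?
2. For a given $X$, how small can $\theta(P)$ be if $P$ has a continuous rule?

Condition (2) depends on $y$ only through its projection onto the column space of $X$. We therefore take $y$ in that space, which we identify isometrically with $\mathbb R^d$.

## 3. The Bias Floor of a Design

We call the $2p$ vectors $\pm x_j$ *atoms*, and we define the polytope
$$
D=\{r\in\mathbb R^d: a^Tr\le1\text{ for every atom }a\}.
$$
An atom $a$ is *tight* at $r$ if $a^Tr=1$. A set of atoms is *accessible* if its members are all tight at some common point of $D$. These sets are the signed supports of lasso solutions (Schneider and Tardivel, 2022). A single atom $a$ is accessible, since we may take $r=a$.

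An *accessible basis* is an accessible set $B$ that is a basis of $\mathbb R^d$. We also write $B$ for the matrix with these columns, and $v_B=B^{-T}\mathbf 1$ for the corresponding vertex of $D$. Consider the box
$$
\Pi_B(\vartheta)=\{r:\vartheta\le a^Tr\le1\text{ for all }a\in B\},
$$
which has a corner at $v_B$. With $B$ ranging over the accessible bases, we define
$$
\theta^*(X)=\min\{\vartheta\in[0,1]:\Pi_B(\vartheta)\subset D\text{ for all }B\},\qquad 
\mu^*(X)=\min_B\lambda_{\min}(B^TB).
$$
We refer to $\theta^*=\theta^*(X)$ as the *bias floor*.

Given $B$ and an atom $c=B\gamma$, let $\gamma^+=\sum_a\max(\gamma_a,0)$ and $\gamma^-=\sum_a\max(-\gamma_a,0)$.

**Proposition 1.**

(i) *The bias floor is the least $\vartheta\ge0$ such that $\gamma^+-\vartheta\gamma^-\le1$ for all accessible bases $B$ and all atoms $c=B\gamma$.*

(ii) *We have $\theta^*<1$ if and only if every accessible set is linearly independent.*

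*Proof.* The maximum of $c^Tr$ on $\Pi_B(\vartheta)$ is $\gamma^+-\vartheta\gamma^-=c^Tv_B+(1-\vartheta)\gamma^-$. This gives (i). It also shows that $\theta^*=1$ exactly when some atom with $\gamma^->0$ is tight at some $v_B$.

Atoms of $B$ have $\gamma^-=0$. A tight atom outside $B$ has $\gamma^->0$, because a unit vector is not a convex combination of other unit vectors. Hence $\theta^*<1$ exactly when every vertex of $D$ has just $d$ tight atoms. This proves (ii). ∎

The condition in (ii) is the known condition for the lasso to be unique for all $y$ (Ewald and Schneider, 2020). Thus $1-\theta^*$ measures the margin by which uniqueness holds. This margin is small on any design with dependent columns that is good for sparse recovery.

**Theorem 2.** *Let $k\ge1$. Suppose that $\ker X\ne\{0\}$ and that every set of at most $k$ atoms from distinct columns is accessible. Then*
$$
\theta^*(X)\ge1-\frac1k .
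$$

By linear programming duality, the accessibility hypothesis holds whenever $\ell_1$ minimization recovers every $k$-sparse vector. Section 7 shows that equality occurs for every $k$.

We call $X$ *hexagonal* if $\ker X$ has a basis of vectors with pairwise disjoint supports, each having exactly three nonzero entries, all equal to $\pm1$. The basis may be empty. The six atoms of such a triple form a regular hexagon. Since $3(p-d)\le p$, a hexagonal design has $p\le3d/2$.

**Theorem 3.** *We have $\theta^*(X)=0$ if and only if $X$ is hexagonal.*

## 4. Continuous Estimation Based on the KEP Penalty

We first give the criterion for a general penalty and then specialize it to (1).

### 4.1 A Criterion for Continuity

**Theorem 4.** *An admissible penalty $P$ has a continuous rule if and only if both of the following hold:*

(i) $\theta(P)\ge\theta^*(X)$;

(ii) *$P'(t)+\mu^*(X)\,t$ is strictly increasing on $[0,\infty)$.*

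*In that case $J(\cdot\,;y)$ has a unique minimizer among the vectors with accessible signed support, and this minimizer is a continuous rule.*

**Remarks.** For full column rank we have $\theta^*=0$ and $\mu^*=\lambda_{\min}(X^TX)$. Then (i) is void, and (ii) is the global convexity condition of Zhang (2010). Condition (ii) can be met by making $P$ bend slowly. Condition (i) cannot, because it involves only the initial and final slopes.

Under the hypotheses of Theorem 2, a continuous rule requires $P'(t)\ge(1-1/k)\eta$ for all $t$. Its fit is then close to that of the lasso. Indeed, let $b$ be stationary, let $b^L$ be a lasso solution at level $\eta$, and let $r$ and $r^L$ be their residuals. By (2) and its lasso counterpart,
$$
\|Xb-Xb^L\|^2=(r^L-r)^T(Xb-Xb^L)\le\big(1-\theta(P)\big)\eta\|b\|_1\le\frac{\eta\|b\|_1}{k}.
$$

### 4.2 The Phase Transition

**Theorem 5.** *For the KEP penalty (1), the following statements are equivalent.*

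(i) *There is a continuous rule.*

(ii) *The global minimizer of $J(\cdot\,;y)$ is unique for every $y$ and is continuous in $y$.*

(iii) *The design is hexagonal and $\eta\alpha\le\mu^*(X)$.*

**Remarks.** On a hexagonal design the transition occurs at $\eta\alpha=\mu^*$. If at least one triple is present, then $\mu^*\le1/2$, and the objective is nonconvex throughout the continuous phase. On every other design the continuous phase is empty.

A discontinuity of $\hat b$ affects predictions at new covariates. It might still be invisible on the training sample, if every jump lay in $\ker X$. The algebraic form of KEP allows us to exclude this.

**Theorem 6.** *Suppose that $\ker X\ne\{0\}$ and that every three columns of $X$ are linearly independent. Then for all $\eta,\alpha>0$ and every KEP rule $\hat b$, the map $y\mapsto X\hat b(y)$ is discontinuous.*

These hypotheses hold almost surely for the simulated designs of Zhang et al. (2013) with $n=100$ and $p=200$ or $500$. No initialization, warm start or order of updates makes coordinate descent, run to stationarity, continuous in $y$ on those designs.

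## 5. Relationships Between KEP and MCP

Zhang et al. (2013) showed that reversing the $\chi^2$-distance turns KEP into MCP, for which $P'(t)=\eta(1-\alpha t)_+$. By Theorems 3 and 4, MCP has a continuous rule if and only if $X$ is hexagonal and $\eta\alpha<\mu^*$. The two penalties therefore differ only at the critical value, where KEP is still continuous. This extends their univariate observation at $\eta\alpha=1$. For SCAD with parameter $a$, the conditions are that $X$ is hexagonal and $1/(a-1)<\mu^*$.

The requirement $\hat b(0)=0$ also distinguishes the two penalties. Every stationary point satisfies
$$
\sum_j|b_j|P'(|b_j|)=r^T(y-r)\le\|y\|^2/4, \tag{3}
$$
so the requirement is automatic for KEP. For MCP it excludes selections with no sparsity at all. If $z\in\ker X$ has $|z_j|\ge1$ for all $j$, then $X^+y+(\|X^+y\|_\infty+1/\alpha)z$ is continuous and stationary, but it never has a zero entry.

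When $0<\theta^*<1$, continuity can be restored by continuing the penalty linearly beyond a point $T>0$, that is, by using the slope $P'(\min(t,T))$. Theorem 4 gives the exact conditions:
$$
\text{KEP: }\ \eta\alpha\le\mu^*,\ \ \alpha T\le\tfrac12\big((\theta^*)^{-2}-1\big);\qquad\quad
\text{MCP: }\ \eta\alpha<\mu^*,\ \ \alpha T\le1-\theta^* .
$$
The largest allowed $T$ gives $\theta(P)=\theta^*$. Together with Theorem 5, this shows that the answer to our second question is exactly $\theta^*$ whenever $\theta^*<1$. If $\theta^*=1$, no admissible penalty has a continuous rule.

## 6. Asymptotic Properties

We now consider a sequence of random designs.

**Corollary 7.** *Let $p>n\ge2$, and let the columns be independent and uniform on the unit sphere of $\mathbb R^n$. There are absolute constants $c,C>0$ such that, with probability at least $1-2e^{-cn}$, every admissible penalty with a continuous rule satisfies*
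$$
\theta(P)\ge1-\frac{C\log(ep/n)}{n}.
$$

*Proof.* Let $k=\lfloor c'n/\log(ep/n)\rfloor$ for a small absolute constant $c'$, and take $C=2/c'$. The claim is trivial if $k=0$. Otherwise, with the stated probability, the restricted isometry constant of order $2k$ is less than $\sqrt2-1$ (Vershynin, 2012, Theorem 5.65). Then $\ell_1$ minimization recovers all $k$-sparse vectors (Candès, 2008), and Theorems 2 and 4 apply. ∎

Thus, when $\log p=o(n)$, continuity forces $P(t)/(\eta t)\to1$ uniformly in $t$. The change from the classical setting is abrupt. The bias floor is almost surely $0$ for $p=n$, and it is $1-O(1/n)$ with high probability for $p=n+1$.

## 7. Examples

**Regular simplices.** Let $d=2k$, and let the $p=2k+1$ columns be the vertices of a regular simplex centered at $0$. The map $r\mapsto X^Tr$ identifies $D$ with $\{w\in[-1,1]^p:\sum_jw_j=0\}$. Each vertex has $k$ entries $1$, $k$ entries $-1$ and one entry $0$. Hence the hypotheses of Theorem 2 hold.

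The column omitted from an accessible basis has $\gamma^+=\gamma^-=k$, so $\theta^*=1-1/k$. Any $d$ columns have Gram matrix $(1+1/d)I-\mathbf 1\mathbf 1^T/d$, so $\mu^*=1/(2k)$.

**Equally spaced lines.** Let $d=2$, $p\ge3$ and $\varphi=\pi/p$, with atoms at the angles $j\varphi$. The accessible bases are the adjacent pairs, so $\mu^*=1-\cos\varphi$. By symmetry it suffices to expand the atoms with $2\le j\le p-1$ in the basis at angles $0$ and $\varphi$. This gives
$$
\frac{\gamma^+-1}{\gamma^-}=\frac{\sin j\varphi-\sin\varphi}{\sin(j-1)\varphi}=\cos\varphi-\sin\varphi\,\tan\frac{(j-1)\varphi}2 .
$$
The maximum is at $j=2$, and $\theta^*=2\cos\varphi-1$.

| Design | $\theta^*$ | $\mu^*$ | KEP has a continuous rule |
|---|---|---|---|
| Orthonormal | $0$ | $1$ | iff $\eta\alpha\le1$ |
| Three equally spaced lines | $0$ | $1/2$ | iff $\eta\alpha\le1/2$ |
| Four equally spaced lines | $\sqrt2-1$ | $1-1/\sqrt2$ | never |
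| Simplex in $\mathbb R^{2k}$, $k\ge2$ | $1-1/k$ | $1/(2k)$ | never |

## 8. Conclusion

We have characterized the designs and admissible penalties for which penalized least squares has a continuous rule. The continuous phase of KEP survives exactly on the hexagonal designs. On any other design, continuity requires a positive fraction of the lasso shrinkage, and we have determined that fraction.

Our results concern continuity over all responses. The obstruction in condition (i) of Theorem 4 is found at responses where $d$ variables are active. There is thus no conflict with oracle properties, or with continuity among sufficiently sparse solutions. We have not estimated how often a random response falls near a discontinuity.

## Appendix A. The Proof of Theorem 2

We may assume that $\theta^*<1$. By Proposition 1, the dependent set $\{x_1,\dots,x_p\}$ is inaccessible. It contains a minimal inaccessible set, which by hypothesis has at least $k+1$ elements. The theorem follows from the next lemma. ∎

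**Lemma 8.** *Let $\theta^*<1$, and let $N$ be a minimal inaccessible set. There are $c\in N$ and an accessible basis $B\supset N\setminus\{c\}$ such that $c=B\gamma$ has $\gamma_a\le-1$ for all $a\in N\setminus\{c\}$. Moreover,*
$$
|N|-1\le\gamma^-\le\frac1{1-\theta^*}.
$$

*Proof.* For $a\in N$, let $D_a$ be the nonempty face of $D$ on which all atoms of $N\setminus\{a\}$ are tight. Put $\delta_a=\min_{r\in D_a}(1-a^Tr)>0$. Choose $c\in N$ with the largest $\delta_c$, and a vertex $v$ of $D_c$ attaining it. By Proposition 1, the atoms tight at $v$ form a basis $B\supset N\setminus\{c\}$. Write $c=B\gamma$.

For $e\in B\setminus N$, we can move from $v$ within $D_c$ by decreasing $e^Tr$ and keeping the rest of $B$ tight. Optimality of $v$ gives $\gamma_e\ge0$. Hence for all $r\in D$,
$$
1-c^Tr=\delta_c+\sum_{a\in B}\gamma_a(1-a^Tr)\ge\delta_c+\sum_{a\in N\setminus\{c\}}\gamma_a(1-a^Tr).
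$$
For $a\in N\setminus\{c\}$, take $r\in D_a$ attaining $\delta_a$. We obtain $0\ge\delta_c+\gamma_a\delta_a$, so $\gamma_a\le-\delta_c/\delta_a\le-1$.

Finally, Proposition 1 applied to $c$ and $-c$ gives $\gamma^+\le1+\theta^*\gamma^-$ and $\gamma^-\le1+\theta^*\gamma^+$. Therefore $(1-\theta^{*2})\gamma^-\le1+\theta^*$. ∎

## Appendix B. The Proof of Theorem 3

Suppose that $X$ is hexagonal. After changing signs, each relation reads $x_i+x_j+x_l=0$. The map $r\mapsto X^Tr$ identifies $D$ with a product of segments and hexagons $\{w\in[-1,1]^3:w_1+w_2+w_3=0\}$. The vertices of such a hexagon are the permutations of $(1,-1,0)$. An accessible basis thus contains a pair $x_i,-x_j$ from each triple and one atom from each remaining column. Every atom then has $\gamma^+\le1$, so $\theta^*=0$.

Conversely, suppose that $\theta^*=0$. Then $\gamma^+\le1$ and $\gamma^-\le1$ always, and accessible sets are independent. By Lemma 8, every minimal inaccessible set is a pair. Moreover, any inaccessible pair can be labeled $\{a,c\}$ so that
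$$
a+c=\sum_{e\in S}q_e\,e,\qquad q_e>0,\qquad\sum_{e\in S}q_e\le1, \tag{4}
$$
where $S\subset B\setminus\{a\}$ for an accessible basis $B\ni a$. In particular, every inaccessible pair satisfies
$$
(a+c)^Tr\le1\quad\text{for all }r\in D. \tag{5}
$$

*Step 1: if $\{a,c\}$ is inaccessible and $c\ne-a$, then $a+c$ is an atom.* Here $S\ne\emptyset$. The set $\{c\}\cup(-S)$ is inaccessible, since at a point where it is tight, (4) would give $-a^Tr=1+\sum q_e>1$. As $-S$ is accessible, some pair $\{c,-e\}$ with $e\in S$ is inaccessible.

Define $r$ by $a^Tr=e^Tr=-1$ and by zero inner products with the rest of $B$. Then $r\in-\Pi_B(0)\subset D$, and (4) gives $c^Tr=1-q_e$. Applying (5) to $\{c,-e\}$ yields $2-q_e\le1$. So $q_e=1$ and $a+c=e$.

Whenever $a$, $c$ and $a+c$ are atoms, we have $a^Tc=-1/2$, and we call $\{\pm a,\pm c,\pm(a+c)\}$ a hexagon.

*Step 2: distinct hexagons are disjoint.* Suppose that two of them share an atom $a$. Write their relations as $a+c=e$ and $a+c'=e'$. A hexagon is determined by its plane and one vertex, so $a,c,c'$ are independent. Consider the identities
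$$
c+e'=c'+e,\qquad c+(-c')=e+(-e').
$$
Each involves four distinct atoms. If the two on the left were tight at a point of $D$, the two on the right would be tight as well, giving a dependent accessible set. So $\{c,e'\}$ and $\{c,-c'\}$ are inaccessible, and neither pair is antipodal. Step 1 gives $c^Te'=-1/2$ and $c^Tc'=1/2$. This contradicts $c^Te'=c^Ta+c^Tc'=0$.

*Step 3: the hexagons generate the kernel.* Let there be $h$ hexagons. They give $h$ kernel vectors of the required form with disjoint supports. Choose two atoms with inner product $1/2$ from each hexagon, and one atom from each remaining column. By Step 1, this set of $p-h$ atoms contains no inaccessible pair. It is therefore accessible, and so independent. Hence $\dim\ker X\le h$, and $X$ is hexagonal. ∎

## Appendix C. The Proof of Theorem 4

Replacing $P(t)$ by $P(\eta t)/\eta^2$ and dividing $y$ and $b$ by $\eta$, we may assume that $\eta=1$. Conditions (i) and (ii) are unchanged. We write $\theta=\theta(P)$ and apply scalar functions to vectors entrywise.

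For an atom $a=\pm x_j$, put $t_a=\max(\pm b_j,0)$, so that $Xb=\sum_at_aa$. Then $b$ is stationary for $y$ exactly when $(b,y-Xb)$ belongs to the closed set
$$
\mathcal M=\{(b,r):r\in D,\ a^Tr=P'(t_a)\text{ whenever }t_a>0\}.
$$
We say that $a$ is *idle* at $(b,r)\in\mathcal M$ if $t_a=0$ and $a^Tr<1$. On $\mathcal M$ this is equivalent to $a^Tr<P'(t_a)$, so it is an open condition.

### C.1 Necessity

Let $\hat b$ be a continuous rule. Its graph
$$
\Gamma=\{(b,r):\hat b(r+Xb)=b\}
$$
is a closed subset of $\mathcal M$. Distinct points of $\Gamma$ have distinct responses $r+Xb$.

Fix an accessible basis $B$, and put $v=v_B$ and $\mu=\lambda_{\min}(B^TB)$. For $t\in[0,\infty)^B$, let $b(t)$ have the coordinates $t_a$ on $B$ and zero on the other atoms. Define
$$
\rho(t)=B^{-T}P'(t),\qquad y(t)=\rho(t)+Bt .
$$

**Step 1: if $\rho(t)\in\operatorname{int}D$, then $(b(t),\rho(t))\in\Gamma$.**

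Let $\mathcal M_B$ be the open subset of $\mathcal M$ on which all atoms outside $B$ are idle. Put $g(s)=P'(s)$ for $s\ge0$ and $g(s)=1+s$ for $s\le0$. For $s\in\mathbb R^B$, put $r(s)=B^{-T}g(s)$. The map $s\mapsto(b(\max(s,0)),r(s))$ is a homeomorphism from the open set
$$
U=\{s\in\mathbb R^B:c^Tr(s)<1\text{ for all atoms }c\notin B\}
$$
onto $\mathcal M_B$. Its inverse is given by $s_a=t_a+a^Tr-P'(t_a)$.

Let $W\subset U$ correspond to $\Gamma\cap\mathcal M_B$. It is closed in $U$. The responses whose selected pair lies in $\mathcal M_B$ form an open subset of $\mathbb R^d$, and $W$ is the image of that set under a continuous injection. By invariance of domain, $W$ is open. So $W$ is a union of components of $U$. It contains $-\mathbf 1$, because $\hat b(0)=0$.

Consider the convex set
$$
K=\{r:a^Tr\in P'([0,\infty))\text{ for }a\in B,\ \ c^Tr<1\text{ for atoms }c\notin B\}.
$$
For $S\subset B$, define
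$$
C_S=\{s:r(s)\in K,\ s_a\ge0\text{ on }S,\ s_a\le0\text{ on }B\setminus S\}\subset U.
$$
Each $C_S$ is connected. To see this, take $s,s'\in C_S$. Consider the pairs $(u,\tau)$ with $\tau\in[0,1]$, each $u_a$ between $s_a$ and $s'_a$, and $g(u)=(1-\tau)g(s)+\tau g(s')$. They form a compact set. Its fibers over $\tau$ are nonempty boxes, since $g$ is continuous and monotone on each half-line. Hence this set is connected, and its projection joins $s$ to $s'$ within $C_S$.

For $a\in B$ and small $\epsilon>0$, the point $(1-\epsilon)v+\epsilon a$ lies in $D$ and has $a$ as its only tight atom. Its inner products with $B$ are at least $1-2\epsilon>\theta$, so it lies in $K$. Lifting it with $s_a=0$ shows that $C_S\cap C_{S\cup\{a\}}\ne\emptyset$ for every $S$. Thus $\bigcup_SC_S$ is connected.

This union contains $-\epsilon\mathbf 1$, and the segment from $-\epsilon\mathbf 1$ to $-\mathbf 1$ lies in $U$. Hence $C_B\subset W$, which proves the claim.

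**Step 2: $\psi(t)=P'(t)+\mu t$ is strictly increasing on $[0,\infty)$.**

Let $T_0=\max\{t:P'(t)=1\}<\infty$. The claim is clear on $[0,T_0]$. Suppose that $\psi$ has a local extremum, not necessarily strict, at some $t_0>T_0$. For small $\ell$ of either sign, $\psi(u+\ell)-\psi(u)$ has opposite weak signs at $u=t_0$ and $u=t_0-\ell$. So it vanishes at some $u$ with $|u-t_0|\le|\ell|$.

Take a small $h\ne0$ with $B^TBh=\mu h$, and apply this with $\ell=h_a$ for each $a\in B$. We obtain $t$ near $t_0\mathbf 1$ such that
$$
B^T\big(y(t+h)-y(t)\big)=P'(t+h)-P'(t)+\mu h=0 .
$$
Both $\rho(t)$ and $\rho(t+h)$ are near $P'(t_0)v\in\operatorname{int}D$. By Step 1, two distinct points of $\Gamma$ have the same response, which is impossible.

Thus $\psi$ has no local extremum on $(T_0,\infty)$, and it is strictly monotone there. It is increasing because it tends to infinity. As $P'$ is nonincreasing, we conclude that
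$$
|P'(t)-P'(t')|<\mu|t-t'|\qquad\text{for }t\ne t'. \tag{6}
$$

**Step 3: $\Pi_B(\theta)\subset D$.**

Suppose not. The interior of this box meets $\operatorname{int}D$, at $\omega v$ for $\theta<\omega<1$. It also meets the complement of $D$, so it contains a boundary point of $D$. Let $c$ be tight there, and note that $c\notin\pm B$. Moving the point slightly toward $c$ makes $c$ its only tight atom.

Only countably many values are taken more than once by $P'$. Also, none of the functions $a^Tr$, $a\in B$, is constant on the hyperplane $c^Tr=1$. After a further small move within that hyperplane, we obtain a point $r^0\in D$ in the interior of the box with two properties:

- $c$ is the only atom tight at $r^0$;
- $\rho(t^0)=r^0$ has a unique solution $t^0$, whose entries are positive.

By monotonicity of $P'$, solutions of $\rho(t)=r$ tend to $t^0$ as $r\to r^0$. Apply Step 1 at $(1-\epsilon)r^0$ and let $\epsilon\downarrow0$. This gives $(b(t^0),r^0)\in\Gamma$.

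Now choose $t^1$ with $\rho(t^1)=(1+\epsilon)r^0$, and let $(b,r)\in\Gamma$ be the pair selected at $y(t^1)$. By continuity it tends to $(b(t^0),r^0)$ as $\epsilon\downarrow0$. So for small $\epsilon$, its coordinates $t=(t_a)_{a\in B}$ are positive, and all atoms outside $B\cup\{c\}$ are idle. Consequently,
$$
\Delta:=r-\rho(t^1)=-B(t-t^1)-t_c\,c,\qquad f:=B^T\Delta=P'(t)-P'(t^1).
$$
Since $r\in D$, we have $c^T\Delta\le-\epsilon$. In particular $f\ne0$. Using (6) and the fact that $B$ is square, we get
$$
\|\Delta\|^2=-(t-t^1)^Tf-t_c\,c^T\Delta\ \ge\ \sum_{a\in B}|t_a-t^1_a|\,|f_a|\ >\ \frac{\|f\|^2}{\mu}\ \ge\ \|\Delta\|^2 .
$$
This is a contradiction.

Since $B$ was arbitrary, Steps 3 and 2 give conditions (i) and (ii), respectively.

### C.2 Sufficiency

Assume (i) and (ii). Then $\theta^*<1$. By Proposition 1, the cones generated by the accessible bases are the maximal cones of the normal fan of $D$, and this fan is simplicial. Hence every $u\in\mathbb R^d$ has a unique representation $u=\sum_at_a(u)a$ with nonnegative coefficients and accessible support. The coefficients are continuous in $u$ and linear on each cone. Put
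$$
\Phi(u)=\frac12\|u\|^2+\sum_aP(t_a(u)).
$$
On the cone of $B$, with $u=Bt$, this equals
$$
\frac12t^T(B^TB-\mu^*I)t+\sum_{a\in B}\Big(P(t_a)+\frac{\mu^*}2t_a^2\Big),
$$
which is strictly convex by (ii). The gradient of this piece is $u+\rho_B(u)$, where $\rho_B(u)=B^{-T}P'(t)$. By (i), $\rho_B(u)\in\Pi_B(\theta)\subset D$.

Suppose that a line passes from the cone of $B'=F\cup\{a'\}$ into the cone of $B=F\cup\{a\}$ at a point $u$ of their common wall. Its direction is $\sigma a$ plus a vector in the span of $F$, with $\sigma>0$. The vectors $\rho_B(u)$ and $\rho_{B'}(u)$ have the same inner products with $F$, and $a^T\rho_B(u)=P'(0)=1$. The slope of $\Phi$ therefore jumps by
$$
\sigma\big(1-a^T\rho_{B'}(u)\big)\ge0 .
$$
So $\Phi$ is convex on every line that meets the walls transversally and avoids the cones of dimension at most $d-2$. Such lines are dense, and hence $\Phi$ is convex. It is strictly convex because every segment has a subsegment inside one cone.

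Minimizing $J$ over accessible signed supports amounts to minimizing $\Phi(u)-y^Tu$. Since $\Phi$ is strictly convex and $\Phi(u)\ge\|u\|^2/2$, the minimizer $\hat u(y)$ is unique and continuous, with $\hat u(0)=0$.

It remains to verify stationarity. Put $r=y-\hat u$. For each direction $h$, the points $\hat u+\epsilon h$ with small $\epsilon\ge0$ lie in the cone of a single $B$, and minimality gives $h^Tr\le h^T\rho_B(\hat u)$. By separation, $r$ is a convex combination of the vectors $\rho_B(\hat u)$ for the cones containing $\hat u$. Each of these vectors lies in $D$ and has inner product $P'(t_a(\hat u))$ with every $a$ for which $t_a(\hat u)>0$. The same is then true of $r$. ∎

## Appendix D. The Proof of Theorem 5

Clearly (ii) implies (i). For KEP we have $\theta(P)=0$ and $P''(t)=-\eta\alpha(1+2\alpha t)^{-3/2}$. So $P'(t)+\mu^*t$ is strictly increasing exactly when $\eta\alpha\le\mu^*$. By Theorems 3 and 4, (i) and (iii) are equivalent.

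Assume (iii). By the last statement of Theorem 4, it suffices to show that the accessible representation of each $u$ is the unique minimizer of $\sum_jP(|b_j|)$ subject to $Xb=u$. This problem separates over the triples.

After changing signs and labels, a triple satisfies $x_1+x_2+x_3=0$. Its feasible coefficients are $(\beta_1-\tau,\beta_2-\tau,\beta_3-\tau)$ for $\tau\in\mathbb R$, where $\beta_1\le\beta_2\le\beta_3$. The accessible choice is $\tau=\beta_2$. For $\tau>\beta_2$, strict monotonicity and subadditivity of $P$ give
$$
P(\tau-\beta_1)>P(\beta_2-\beta_1),\qquad P(\tau-\beta_2)+P(|\beta_3-\tau|)\ge P(\beta_3-\beta_2).
$$
Thus the penalty is strictly larger at $\tau$ than at $\beta_2$. The case $\tau<\beta_2$ is symmetric. ∎

## Appendix E. The Proof of Theorem 6

We again scale so that $\eta=1$. The hypotheses imply that $d\ge3$. Suppose that $\hat r(y)=y-X\hat b(y)$ is continuous. We will construct a continuous rule. This contradicts Theorem 5, since $X$ is not hexagonal.

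Write $w_j=x_j^Tr$. If $(b,r)\in\mathcal M$, then for each $j$ either $b_j=0$, or $w_j\ne0$ and
$$
2\alpha b_j=\operatorname{sgn}(w_j)\,(w_j^{-2}-1).
$$
So each $r$ occurs with finitely many $b$, and the set
$$
L(y)=\{b:(b,\hat r(y))\in\mathcal M,\ Xb=y-\hat r(y)\}
$$
is finite.

If $L(y)$ has two elements, their difference lies in $\ker X$. Its support $A$ has at least four elements. For some signs $\epsilon_j$, the residual $r=\hat r(y)$ then satisfies
$$
G(r):=\sum_{j\in A}\epsilon_j(w_j^{-2}-1)x_j=0,\qquad w_j\ne0\text{ for }j\in A. \tag{7}
$$
Let $Z$ be the union of the real solution sets of (7) over all such $A$ and signs. By Lemma 9 below, it is semialgebraic of dimension at most $d-2$. Since the projection $(b,r)\mapsto r$ has finite fibers on $\mathcal M$, the same holds for
$$
Y=\{r+Xb:(b,r)\in\mathcal M,\ r\in Z\}.
$$
For $y\notin Y$, the set $L(y)$ is a single point.

The rule $\hat b$ is locally bounded by (3), because $tP'(t)\to\infty$. Its cluster values at any $y$ lie in $L(y)$. Hence $\hat b$ is continuous at every point outside $Y$.

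Removing a semialgebraic set of codimension at least two from an open ball leaves a connected dense set. So for every $y$, the set
$$
\bigcap_{\delta>0}\overline{\{\hat b(y'):\|y'-y\|<\delta,\ y'\notin Y\}}
$$
is a nested intersection of nonempty compact connected sets. It is therefore nonempty and connected. As a subset of the finite set $L(y)$, it is a single point $\tilde b(y)$.

Thus $\hat b$ has the limit $\tilde b(y)$ along the dense set $\mathbb R^d\setminus Y$ at every $y$, which makes $\tilde b$ continuous. Each $\tilde b(y)$ is stationary, and $\tilde b(0)=0$ by (3). So $\tilde b$ is a continuous rule. ∎

**Lemma 9.** *Let $|A|\ge4$, and suppose that every three of the columns $x_j$, $j\in A$, are independent. Then the set $V\subset\mathbb C^d$ of complex solutions of (7) has dimension at most $d-2$.*

*Proof.* The closure of $V$ contains no point at which exactly one or two of the forms $w_j$, $j\in A$, vanish. Near such a point, the unbounded terms of $G$ lie along independent vectors and cannot cancel. In particular $\dim V<d$.

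Suppose that $V$ has an irreducible component of dimension $d-1$, and let the hypersurface $H$ be its closure. If $H$ met a hyperplane $w_j=0$, the intersection would have dimension at least $d-2$. The points where three of the forms vanish make up a set of dimension $d-3$. So $H$ would contain a point of the kind just excluded. Hence $H$ misses every hyperplane $w_j=0$, $j\in A$.

Put $m=\sum_{j\in A}\epsilon_jx_j$. If $m=0$, then $G$ is homogeneous. So $V$, and each of its irreducible components, is invariant under the connected group of nonzero dilations. This gives $0\in H$, a contradiction.

If $m\ne0$, consider $\phi(r)=\sum_{j\in A}\epsilon_j(w_j+w_j^{-1})$. Up to a constant, this is a signed sum of the $\chi^2$-distances $(w_j-1)^2/w_j$. We have
$$
\nabla\phi=-G,\qquad \phi(r)-r^TG(r)=2m^Tr .
$$
The first identity shows that $\phi$ is constant on the smooth part of $H$, which is connected and dense in $H$. The second then shows that $H$ is an affine hyperplane with normal $m$. Such a hyperplane misses $w_j=0$ only if $x_j$ is parallel to $m$. This cannot hold for two different $j$. ∎
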